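\documentclass{article}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6.3in, 9in}]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\mom}{mom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\textbf{Non-Sparse Principal Subspaces in High Dimensions:\\ The Computational Gap Is Quadratic}}
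\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the spikes of a spiked covariance matrix have strength of order $\nu$ and lie in a known convex cone of statistical dimension $\delta$. Exhaustive search recovers their span from about $\delta/\nu^2$ samples. We determine the power of $\delta$ that efficient algorithms need in the worst case. For every cone, and more generally every convex constraint, described by a semidefinite program of size $N$, we give a polynomial time estimator that attains the error bound of exhaustive search once $n\gtrsim N^{\eta}\delta^2/\nu^2$, for any fixed $\eta>0$. It needs no initialization and no separation between the spikes. In quasi-polynomial time the factor $N^\eta$ becomes polylogarithmic. Under the planted clique conjecture the exponent $2$ is optimal, already for two components and a warm start. We also prove unconditionally that methods which use the cone only through projections can need as many samples as ordinary PCA.
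\end{abstract}

{\small\textbf{\textit{Keywords---}} Principal subspace; Convex cone; Gaussian width; Semidefinite programming; Statistical-computational gap.}

\section{Introduction}

Principal component analysis (PCA) in dimension $p$ needs about $p/\nu^2$ samples to find a spike of strength $\nu\le1$, unless the spike is structured. For $s$-sparse spikes, about $s/\nu^2$ samples suffice statistically, while polynomial time methods appear to need $s^2/\nu^2$. \citet{yn} studied convex cones as an alternative to sparsity. Given a warm start, their cone projected power iteration estimates the first eigenvector as accurately as their intractable ``idealized'' estimator, from about $\delta/\nu^2$ samples. They asked whether the method extends to several eigenvectors.

With several eigenvectors the problem changes. The orthonormal vectors $x_\pm=(1,\pm u)/\sqrt2$ can lie in a very small cone, and $e_0=(1,0)$ is a warm start for both. Yet
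\begin{equation}\label{cancel}
x_+x_+\T+x_-x_-\T=\begin{pmatrix}1&0\\0&uu\T\end{pmatrix}.
\end{equation}
The cross terms that would lead a power iteration from $e_0$ to $u$ cancel. What remains is PCA with $u$ in an arbitrary symmetric convex body, the base of the cone. The question of \citet{yn} therefore contains a broader one: how large can the computational gap of PCA be under a tractable convex constraint?

We show that the gap is at most quadratic, so that sparse PCA is essentially the worst case.
\begin{enumerate}
\item One algorithm works for every constraint with a semidefinite description of size $N$. For each fixed $\eta>0$ it recovers the principal subspace in polynomial time from $N^\eta\delta^2/\nu^2$ samples (Theorem \ref{main}).
\item Under the planted clique conjecture, $\delta^2$ cannot be replaced by a smaller power (Theorem \ref{pc}).
\item The description cannot be replaced by the projection map. Estimators that make polynomially many projections can need order $p$ samples when $\delta\le\log^2p$ (Theorem \ref{oracle}).
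\end{enumerate}
The first result is the main one. An arbitrary constraint offers no coordinates to threshold and no obvious subspace to which the data can be restricted. We instead compute from its description a polynomial with small coefficients that dominates a power of its support function. Contracting this polynomial with the data reveals a subspace in which ordinary PCA succeeds.

\subsection{Related Work}

For general constraints, \citet{clm} give statistical bounds for principal subspaces, using a non-convex estimator. \citet{dmr} and \citet{yn} analyze projected power methods for one component and a good initialization. Global polynomial time guarantees are known for particular structures. These include sparsity \citep{jl,fantope}, non-negativity \citep{mr}, and path and tree sparsity \citep{wlp}. The last paper asks how far the algorithms and barriers of sparse PCA extend to other structures. To our knowledge, no earlier efficient method has a guarantee that improves polynomially on the $p/\nu^2$ samples of ordinary PCA for all semidefinite constraints of small width.

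Several ingredients have known origins. Our moment relaxation is of the type introduced by \citet{lasserre}. The matrix $\Lambda(g)$ in Appendix \ref{app:maj} is the pseudo-calibration of \citet{bhkkmp}. The idea that low-degree moments govern the power of semidefinite programs on random inputs is due to that paper and to \citet{hkprss}; see \citet{kwb} for the Gaussian case. Lower bounds for general semidefinite programs were proved by \citet{lrs} and recently by \citet{kl}, and \citet{fawzi} used Gaussian width to bound the size of linear programs. We need an inequality of this kind for pseudo-moments and arbitrary descriptions, and we prove it in full. Our purpose is to turn it into an algorithm.

Gaussian contractions are standard in tensor decomposition \citep{mss}, and Schur complement deflation appears in \citet{mackey}. Theorem \ref{pc} is a short reduction from sparse PCA, whose hardness is due to \citet{br} and, in the form we use, to \citet{bb}. Theorem \ref{oracle} adapts the classical device of hiding a segment in a ball \citep{brieden}.

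\subsection{Organization}
Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:ideal} gives the statistical benchmark. Section \ref{sec:alg} presents the estimator and its guarantee. Section \ref{sec:lower} contains lower bounds and examples, and Section \ref{sec:disc} discusses what remains open. The longer proofs are in the appendices.

\section{Notation and Preliminary}\label{sec:prelim}

\subsection{Problem Formulation}
We observe independent $X_1,\dots,X_n\sim\mathcal N(0,I+\Theta)$ in $\R^p$, where
\[
\Theta=\sum_{i=1}^r\nu_ix_ix_i\T,\qquad 0<\nu=\nu_r\le\dots\le\nu_1\le1,\qquad\kappa=\nu_1/\nu .
\]
The $x_i$ are orthonormal, the rank $r$ is known, and the $\nu_i$ may coincide. Let $U$ be the span of the $x_i$ and $P$ the orthogonal projector onto $U$. The loss of a rank $r$ projector $\hat P$ is $\|\hat P-P\|_F^2$.

The $x_i$ belong to a known compact convex set $\cC$ that contains the origin. The main case is $\cC=K\cap\B$, where $K$ is a closed convex cone and $\B$ is the Euclidean unit ball. For a non-convex structure, $\cC$ can be any convex relaxation.

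\subsection{Notation}
For a compact set $D$, the support function is $h_D(u)=\max_{z\in D}\ip uz$ and the Gaussian width is $w(D)=\E h_D(g)$, where $g\sim\mathcal N(0,I_p)$. We put
\[
\delta=w(\cC)^2 .
\]
For $\cC=K\cap\B$, this is within $1$ of the statistical dimension $\E\|\Pi_Kg\|^2$, where $\Pi_K$ is the projection onto $K$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor. The symbols $c$, $C$ and $\lesssim$ refer to universal constants, and $[n]=\{1,\dots,n\}$.

\subsection{Semidefinite Descriptions}
A \emph{description of size $N$} presents a convex set as $\pi(\mathcal S)$. Here $\pi$ is affine, and $\mathcal S$ is a compact intersection of an affine subspace with the cone of $N\times N$ positive semidefinite matrices. This allows linear, second-order cone and matrix inequalities, with auxiliary variables. We work in the real-number model, and charge polynomial time for solving a semidefinite or log-determinant program.

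Every description has a normal form. Restrict all matrices to the range of an element of $\mathcal S$ of maximal rank, which at most $N+1$ semidefinite programs find. This can only decrease $N$. Then apply the congruence that sends the maximizer of $\log\det$ on $\mathcal S$ to $I$. First-order optimality gives $\Tr S=N$ on $\mathcal S$. With $\tr=\Tr/N$ and $\cL=\operatorname{span}\mathcal S$, we obtain
\begin{equation}\label{normal}
\mathcal S=\{S\in\cL:\ S\succeq0,\ \tr S=1\},\qquad I\in\cL,
\end{equation}
and $\pi$ extends to a linear map on $\cL$.

The algorithm uses the symmetric convex set
\begin{equation}\label{body}
D=\B\cap\sqrt r\,(\cC-\cC).
\end{equation}
Splitting the coefficients of a vector in $U$ by sign shows that $U\cap\B\subseteq D$. Also $w(D)^2\le4r\delta$. A description of $\cC$ of size $N$ gives one of $D$ of size $2N+p+1$.

\section{The Idealized Estimator}\label{sec:ideal}
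Let $A=n^{-1}\sum_iX_iX_i\T$. The idealized estimator $\hat P_{\rm id}$ maximizes $\ip{A}{P'}$ over the projectors $P'$ onto spans of $r$ orthonormal vectors in a cone $K$. The following extends the global bound of \citet[Theorem 3.1]{yn}.

\begin{proposition}[Error Rate of the Idealized Estimator]\label{ideal}
If $n\ge\delta$, then $\E\|\hat P_{\rm id}-P\|_F^2\lesssim r\sqrt{\delta/(n\nu^2)}$.
\end{proposition}
\begin{proof}
Put $E=A-I-\Theta$. Since $\Theta\succeq\nu P$ and $\hat P_{\rm id}$ is a maximizer,
\[
\tfrac\nu2\|\hat P_{\rm id}-P\|_F^2\le\ip{\Theta}{P-\hat P_{\rm id}}\le\ip E{\hat P_{\rm id}-P}\le2r\sup_{x\in K,\,\|x\|=1}|x\T Ex| .
\]
The expected supremum is $\lesssim\sqrt{\delta/n}+\delta/n$ by \citet[Theorem A]{mendelson}.
\end{proof}

\section{Polynomial Contraction and Projected Power Steps}\label{sec:alg}

\subsection{A Polynomial Majorant}
Fix $m\ge1$ and a description of $D$ in the form \eqref{normal}. A \emph{moment sequence} is a family $\bS=(S_\alpha)$ of matrices in $\cL$, indexed by the words $\alpha$ over $[p]$ of length $|\alpha|\le2m$, with three properties:
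\begin{itemize}
\item $S_\alpha$ does not depend on the order of the letters of $\alpha$;
\item $\tr S_\emptyset=1$;
\item the block matrix $\bar H=[S_{\alpha\alpha'}]_{|\alpha|,|\alpha'|\le m}$ is positive semidefinite.
\end{itemize}
Define
\[
\val(\bS)=\sum_{a=1}^p\ip{e_a}{\pi S_a},\qquad\mom(\bS)=(\tr S_\alpha)_{|\alpha|=2m}\in(\R^p)^{\otimes2m}.
\]
For example, any $u\in\R^p$ and $S\in\mathcal S$ give the moment sequence $S_\alpha=u_{\alpha_1}\cdots u_{\alpha_k}S$. It has $\val=\ip u{\pi S}$ and $\mom=u^{\otimes2m}$.

Let $\bS^*$ minimize $\|\mom(\bS)\|_F$ subject to $\val(\bS)\ge1$, and set
\begin{equation}\label{qdef}
q=\mom(\bS^*)/\|\mom(\bS^*)\|_F^2 .
\end{equation}
This is a semidefinite program of size polynomial in $N$ and $p^m$. It does not involve the data.

\begin{theorem}[Polynomial Majorant]\label{majorant}
Let $D\subseteq\B$ be a symmetric convex set that contains a unit vector and has a description of size $N$. The symmetric tensor $q$ in \eqref{qdef} is well defined, and
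\[
\ip q{u^{\otimes2m}}\ge h_D(u)^{2m}\ \text{ for all }u,\qquad\|q\|_F\le L^m,\quad\text{where }L=CmN^{21/m}w(D)^2 .
\]
\end{theorem}

\subsection{Algorithm}
Group the $2m$ indices of $q$ into $m$ pairs, which we call slots. For $p\times p$ matrices $Y_1,\dots,Y_l$, write $q[Y_1,\dots,Y_l]$ for the contraction of the first $l$ slots with these matrices. Let
\[
M(y)\in\argmax_{z\in D}\ip yz .
\]
Over $K\cap\B$ this maximizer would be $\Pi_Ky/\|\Pi_Ky\|$. So $v\mapsto M(Yv)$ is the analogue for $D$ of a cone projected power step.

Algorithm \ref{alg1} finds one direction in the range of an unknown low-rank matrix $\Psi$ from independent noisy copies of it. The full contraction $q[\Psi,\dots,\Psi]$ is large while $\|q\|_F$ is small, so some partial contraction must correlate with $\Psi$. Its eigenvectors give a subspace in which PCA yields a weak initial vector. Projected power steps then amplify this vector.

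\begin{algorithm}[H]
\caption{One Direction}\label{alg1}
\KwIn{$q$, $D$, and independent noisy copies of $\Psi$}
\For{each of $t=\lceil\log(100r)\rceil$ trials}{
draw fresh copies $Y_1,\dots,Y_{m-1},Y',Y''$\;
\For{$\ell\in[m]$}{
$B\leftarrow q[Y_1,\dots,Y_{\ell-1}]$, contracted in its last $m-\ell$ slots with a fresh standard Gaussian tensor (a scalar if $\ell=m$)\;
\For{$d\in[p]$ that is a power of two or equals $p$}{
$P_d\leftarrow$ projector onto $d$ eigenvectors of $B$ with the largest absolute eigenvalues\;
$v\leftarrow$ a unit maximizer of $v\T Y'v$ in the range of $P_d$\;
add $M(Y''v)$ to a list $\mathcal Z$\;}}}
draw fresh copies $Y,\tilde Y$, and let $\bar z\leftarrow\argmax_{z\in\mathcal Z}z\T Yz$\;
\KwOut{$M(\tilde Y\bar z)$}
\end{algorithm}

\medskip
Algorithm \ref{alg2} repeats this after deflation. Subtracting an estimated component would leave a residual far above the noise level that Algorithm \ref{alg1} tolerates. We instead estimate a Schur complement of $\Theta$. Its range lies exactly in $U$, even though the earlier directions are inexact. A \emph{batch matrix} is the sample covariance matrix of a batch, minus $I$.

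\begin{algorithm}[H]
\caption{Principal Subspace}\label{alg2}
\KwIn{$X_1,\dots,X_n$, integers $r$ and $m$, and a description of $\cC$}
form $D$ by \eqref{body} and $q$ by \eqref{qdef}, and let $V$ be the empty matrix\;
split half of the sample into $r(3t(m+1)+7)$ batches of equal size $n_0$\;
\For{$j\in[r]$}{
$\hat G\leftarrow V\T A_0V$, for a fresh batch matrix $A_0$\;
$z\leftarrow$ output of Algorithm \ref{alg1}, where each copy is $A_1-A_2V\hat G^{-1}V\T A_3$ for three fresh batch matrices\;
append to $V$ the column $v_j=(I-VV\T)z/\|(I-VV\T)z\|$\;}
$A'\leftarrow$ the batch matrix of the other half of the sample\;
\KwOut{the projector $\hat P$ onto an $r$-dimensional subspace containing $M(A'v_1),\dots,M(A'v_r)$}
\end{algorithm}

\medskip
If a step is undefined, the output is arbitrary. The algorithm does not need to know $\nu$, $\kappa$ or $\delta$.

\subsection{Upper Bound}

\begin{theorem}[Error Rate of Algorithm \ref{alg2}]\label{main}
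Let $\cC$ have a description of size at most $N$, where $N\ge p$, and let $m\ge1$. If
\begin{equation}\label{samples}
n\ \ge\ (2r\kappa)^C\,m^5N^{42/m}\log(ep)\,\frac{\delta^2}{\nu^2},
\end{equation}
then with probability at least $0.9$,
\[
\|\hat P-P\|_F^2\le C\kappa^2r^{3/2}\sqrt{\frac{\delta}{n\nu^2}} .
\]
The running time is polynomial in $n$, $N$ and $p^m$.
\end{theorem}

Up to powers of $r$ and $\kappa$, this is the error bound of Proposition \ref{ideal}. Choosing $m=\lceil43/\eta\rceil$ or $m=\lceil\log(eN)\rceil$ gives the following.

\begin{corollary}[Quadratic Sample Size]\label{cor}
Fix $r$, $\kappa$ and $\eta>0$. The bound $\|\hat P-P\|_F^2=O(\sqrt{\delta/(n\nu^2)})$ is attained in polynomial time once $n$ is at least a constant times $N^\eta\delta^2/\nu^2$. It is attained in time $\mathrm{poly}(n)N^{O(\log N)}$ once $n$ is at least a constant times $\delta^2\log^6(eN)/\nu^2$.
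\end{corollary}

\section{Computational Limits of Cone Constrained Subspace Estimation}\label{sec:lower}

\subsection{Lower Bounds}
Both lower bounds use the pair $x_\pm$ of \eqref{cancel} in $\R^{1+p}$. They therefore hold even if the estimator is given a unit vector of $K$ whose inner product with each eigenvector is $1/\sqrt2$.

The cone $K_s=\{(y,z):\|z\|_1\le\sqrt s\,y\}$ is polyhedral, and $K_s\cap\B$ has a description of size $O(p)$. Its width is at most $1+\sqrt s\,\E\|g\|_\infty$, so $\delta\lesssim s\log(ep)$.

\begin{theorem}[Optimality of the Exponent]\label{pc}
Assume the planted clique conjecture, and fix $\eta\in(0,1)$. Let $s\to\infty$ with $p=s^3$, $n=s^7$ and $n\theta^2=s^{2-\eta}$. For $K=K_s$, $r=2$ and $\nu_1=\nu_2=\theta$, no randomized polynomial time estimator achieves $\|\hat P-P\|_F\le1/2$ with probability $0.9$ for all orthonormal $x_1,x_2\in K$. The same holds for the distinct spikes $\nu_{1,2}=\theta(s-1\pm\sqrt{s-1})/s$.
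\end{theorem}

In this family $N$ is a fixed power of $s$. Corollary \ref{cor} thus succeeds when $n\nu^2=s^{2+\eta}$, and exhaustive search succeeds when $n\nu^2=s^{1+\eta}$.

\begin{theorem}[Lower Bound for Projection Methods]\label{oracle}
Let $C\le\delta_0\le p$ and $0<\nu_2\le\nu_1\le1$, and suppose that
\[
n\le c\min\{p,\ \delta_0/(\nu_1-\nu_2)^2\}.
\]
Consider a randomized estimator with unlimited computing power that accesses $K$ only through at most $e^{c\delta_0}$ evaluations of $\Pi_K$. There are a cone $K\subset\R^{1+p}$ and orthonormal $x_1,x_2\in K$ for which $\|\hat P-P\|_F\ge1$ with probability at least $0.8$. This cone has $\delta\le\delta_0$, and $K\cap\B$ has a description of size $O(p)$.
\end{theorem}

Take $\delta_0=\log^2p$ and $\nu_1=\nu_2=1$. Any polynomial time combination of power steps, deflation and projections then needs order $p$ samples on some cone, while Algorithm \ref{alg2} needs order $p^\eta$.

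\subsection{Examples}
We keep $r$, $\kappa$ and $\nu$ fixed.

\paragraph{Monotone cones.} Consider the coordinatewise monotone arrays on a $d$-dimensional cubic grid with $p$ points. Here $\delta\lesssim\log p$ for $d=1$, and $\delta=O(p^{1-2/d}\log^8p)$ for fixed $d\ge2$ \citep{hwcs}. The span of several monotone components is recovered in polynomial time from $p^\eta$ samples when $d\le2$, and from $p^{2/3+\eta}$ samples when $d=3$.

\paragraph{Sparsity in a dictionary.} Let $\cC$ be $\sqrt s$ times the symmetric convex hull of $N\ge p$ unit vectors. Then $\delta\lesssim s\log N$. We recover the exponent in the $s^2$ law of sparse PCA, with no condition on the dictionary.

\paragraph{A non-polyhedral constraint.} Arrange the coordinates into $J$ matrices of size $k\times k$, and let $\cC$ bound the sum of their nuclear norms by $\sqrt s$. This set contains all unit vectors whose blocks have total rank at most $s$. Since $\delta\lesssim s(k+\log J)$, about $p^\eta s^2k^2$ samples suffice, where $p=Jk^2$.

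\section{Discussions}\label{sec:disc}
Under semidefinite constraints, efficient PCA costs at most the square of the statistical dimension, up to a factor $N^\eta$. This is a worst-case law, and particular cones can be easier. The polynomial in the running time has a large degree, so the result is not a practical recommendation.

Three questions remain. The first is whether a polylogarithmic loss is possible in polynomial time. The second is whether the faster tangent cone rates of \citet{yn} have an analogue for subspaces; we match only their global rate. The third concerns general covariance matrices. We use that the covariance is the identity plus a low-rank matrix, and this distinction already matters for sparse PCA \citep{kstz}.

\appendix

\section{Preliminary Results}
Write $h=h_D$ and $w=w(D)$. The function $h$ is a seminorm with $h(u)\le\|u\|$. Since $D$ contains a unit vector, $w\ge\sqrt{2/\pi}$.

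\begin{lemma}[One Projected Step]\label{step}
For $y\in U\setminus\{0\}$ and $e\in\R^p$, we have $\big\|M(y+e)-y/\|y\|\big\|^2\le4h(e)/\|y\|$.
\end{lemma}
\begin{proof}
Put $z_*=y/\|y\|\in D$ and $z=M(y+e)$. As $\|z\|\le1$,
\[
\tfrac12\|y\|\|z-z_*\|^2\le\ip y{z_*-z}\le\ip e{z-z_*}\le2h(e).\qedhere
\]
\end{proof}

Call a random matrix $Y$, not necessarily symmetric, a \emph{$\sigma$-copy} of $\Psi$ if $E=Y-\Psi$ satisfies:
\begin{enumerate}
\item[(a)] $\E\ip EB^2\le\sigma^2\|B\|_F^2$ for every matrix $B$;
\item[(b)] $\E h(Ev)\le\sigma w\|v\|$ for every vector $v$;
\item[(c)] $\E\|QEQ\|\le\sigma\sqrt d$ for every orthogonal projector $Q$ of rank $d\le(\nu/\sigma)^2$.
\end{enumerate}
We do not require $\E E=0$.

\begin{lemma}[Batch Matrices]\label{batch}
A batch matrix from $n_0$ samples is a $\sigma_0$-copy of $\Theta$, with $\sigma_0=C/\sqrt{n_0}$.
\end{lemma}
\begin{proof}
Let $\Sigma=I+\Theta\preceq2I$. For symmetric $B$ we have $\operatorname{Var}(X_1\T BX_1)=2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2$, which gives (a). Property (c) is the usual covariance estimation bound in dimension $d\le n_0$ \citep[Theorem 4.7.1]{vershynin}.

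For (b), let $\|v\|=1$ and $a_i=\ip{X_i}v$. Write $X_i=a_i\Sigma v/(v\T\Sigma v)+X_i'$, where $X_i'$ is independent of $a_i$ and has covariance at most $2I$. Then
\[
Ev=\Big(\frac{\sum_ia_i^2}{n_0v\T\Sigma v}-1\Big)\Sigma v+\frac1{n_0}\sum_ia_iX_i' .
\]
The first term has expected norm $\lesssim n_0^{-1/2}$. Given the $a_i$, the second is centered Gaussian with covariance at most $2n_0^{-2}\sum_ia_i^2\,I$. By Jensen's inequality, the expectation of $h$ at this term is at most $2w/\sqrt{n_0}$.
\end{proof}

\begin{lemma}[Deflation]\label{deflate}
Let $V$ have $j<r$ orthonormal columns, and suppose that $G=V\T\Theta V\succeq(\nu/2)I$. Put $\Psi=\Theta-\Theta VG^{-1}V\T\Theta$.
\begin{enumerate}
\item $\Psi\succeq0$ has rank $r-j$, its range lies in $U$, its nonzero eigenvalues lie in $[\nu,\kappa\nu]$, and $\Psi V=0$.
\item Let $\sigma_0\le\nu$, and let $\hat G$ be a fixed symmetric matrix with $\|\hat G-G\|_F\le\tau\le\nu/4$. For independent batch matrices, $A_1-A_2V\hat G^{-1}V\T A_3$ is a $\sigma$-copy of $\Psi$ with $\sigma=Cr\kappa^2(\sigma_0+\tau)$.
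\end{enumerate}
\end{lemma}
\begin{proof}
Let $P'$ project onto the orthogonal complement in $U$ of the range of $\Theta^{1/2}V$. Then $\Psi=\Theta^{1/2}P'\Theta^{1/2}$, whose nonzero eigenvalues are those of $P'\Theta P'$. This proves part 1.

For part 2, put $E_i=A_i-\Theta$, $J=V\hat G^{-1}V\T$ and $J_0=VG^{-1}V\T$. Then $\|J\|\le4/\nu$ and $\|J-J_0\|_F\le8\tau/\nu^2$. The error of the copy is
\[
E_1-E_2JA_3-\Theta JE_3+\Theta(J_0-J)\Theta .
\]
Lemma \ref{batch} covers the first term. The last has Frobenius norm at most $8\kappa^2\tau$, which suffices for (a)--(c). Applying (a) to each entry gives, for every matrix $F$ with $p$ columns,
\begin{equation}\label{entry}
\E\|FE_iV\|_F^2\le r\sigma_0^2\|F\|_F^2 .
\end{equation}
We now treat the two middle terms, conditioning on $A_3$ where needed.

For (a), they contribute $\ip{E_2}{BA_3J}$ and $\ip{E_3}{J\Theta B}$. By \eqref{entry}, $\E\|BA_3J\|_F^2\lesssim r\kappa^2\|B\|_F^2$. Also $\|J\Theta B\|_F\le4\kappa\|B\|_F$.

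For (b), let $\|v\|=1$. By \eqref{entry}, $\E h(E_2JA_3v)\le\sigma_0w\,\E\|JA_3v\|\lesssim\sqrt r\kappa\sigma_0w$. Also $\E\|\Theta JE_3v\|\le4\kappa\sqrt r\sigma_0$.

For (c), we have $\sigma_0\sqrt d\le\nu$, so \eqref{entry} gives
\[
\E\|QE_2JA_3Q\|\le\sigma_0\sqrt{rd}\cdot\frac4\nu\cdot(\kappa\nu+\sigma_0\sqrt{rd})\lesssim r\kappa\sigma_0\sqrt d .
\]
Finally, $\E\|Q\Theta JE_3Q\|\le4\kappa\sigma_0\sqrt{rd}$.
\end{proof}

\section{Proof of Theorem \ref{majorant}}\label{app:maj}

\begin{proposition}[Width Bounds the Value of a Moment Sequence]\label{key}
Every moment sequence satisfies
\[
\val(\bS)\le C\sqrt m\,N^{21/(2m)}\,w\,\|\mom(\bS)\|_F^{1/(2m)} .
\]
\end{proposition}

\begin{proof}
Put
\[
\varepsilon=\tfrac14(16N^3)^{-1/m},\qquad\beta_0=\frac{N^{-9/m}}{32\sqrt m}.
\]
For $\lambda>0$, the map $S_\alpha\mapsto\lambda^{|\alpha|}S_\alpha$ preserves moment sequences and multiplies both sides of the claim by $\lambda$. It therefore suffices to assume $\|\mom(\bS)\|_F\le\varepsilon^m$ and prove $\val(\bS)\lesssim w/\beta_0$. We construct an element of $\cL$ that depends on $g$, correlates with $g$, and is almost always positive definite.

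\medskip
\textbf{1). Bound the lower moments.}
Define a linear map on univariate polynomials of degree at most $2m$ by $\mathcal M(x^k)=\sum_{|\alpha|=k}S_\alpha\otimes S_\alpha$. The block matrix $[S_{\alpha\alpha'}\otimes S_{\alpha\alpha'}]$ is a principal submatrix of $\bar H\otimes\bar H$. Hence, for $f=\sum_{k\le m}f_kx^k$,
\[
\mathcal M(f^2)=\sum_{|\alpha|,|\alpha'|\le m}f_{|\alpha|}f_{|\alpha'|}\,S_{\alpha\alpha'}\otimes S_{\alpha\alpha'}\succeq0 .
\]
A non-negative univariate polynomial is a sum of squares, and $x^k\le\varepsilon^k(1+(x/\varepsilon)^{2m})$ for $k\le2m$. So $\mathcal M(x^k)\preceq\varepsilon^k\Xi$, where $\Xi=\mathcal M(1+(x/\varepsilon)^{2m})\succeq0$ has trace at most $2N^2$. Taking traces, and then evaluating the quadratic forms at $\sum_ie_i\otimes e_i$, gives
\begin{equation}\label{moments}
\sum_{|\alpha|=k}(\tr S_\alpha)^2\le2\varepsilon^k,\qquad\sum_{|\alpha|=k}\|S_\alpha\|_F^2\le2N^3\varepsilon^k\qquad(0\le k\le2m).
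\end{equation}

Let $\tilde S_\alpha=S_\alpha$ for $|\alpha|\le m$, and $\tilde S_\alpha=0$ for all longer words. Put $H_0=[\tilde S_{\alpha\alpha'}]_{|\alpha|,|\alpha'|\le m}$. A word of length $k$ splits as $\alpha\alpha'$ in at most $k+1$ ways, and $\sum_{k\ge0}(k+1)4^{-k}=16/9$. By \eqref{moments},
\[
\|\bar H-H_0\|_F^2\le2N^3\sum_{k>m}(k+1)\varepsilon^k\le\tfrac29,\qquad\|H_0\|_F^2\le4N^3 .
\]
Since $\bar H\succeq0$, it follows that $I+H_0\succeq I/2$.

\medskip
\textbf{2). Factor a random matrix.}
Give the polynomials in $g$ the Gaussian $L^2$ inner product. The adjoint of $\partial_a$ is $\partial_a^*=g_a-\partial_a$. For a word $\gamma$, let $\partial_\gamma$ and $\partial^*_\gamma$ denote the products over its letters, and let $\mathrm{He}_\gamma=\partial_\gamma^*1$ be the Hermite polynomial. We use three standard facts. In the first two, $(c_\gamma)_{|\gamma|=k}$ is symmetric.
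\begin{enumerate}
\item[(H1)] $\E(\sum_\gamma c_\gamma\mathrm{He}_\gamma)^2=k!\sum_\gamma c_\gamma^2$, and Hermite polynomials of different degrees are orthogonal.
\item[(H2)] Multiplication by $\sum_\gamma c_\gamma\mathrm{He}_\gamma$ is the operator $\sum_{i=0}^k\binom ki\sum_{|\gamma|=i,\,|\gamma'|=k-i}c_{\gamma\gamma'}\partial_\gamma^*\partial_{\gamma'}$.
\item[(H3)] $\sum_a\E(\partial_af)^2\le k\,\E f^2$ when $\deg f\le k$.
\end{enumerate}
Fact (H2) is the expansion in $y$ of the operator identity $e^{\ip yg-\|y\|^2/2}=e^{y\cdot\partial^*}e^{y\cdot\partial}$.

The matrix $H_0$ acts on families $f=(f_\alpha)_{|\alpha|\le m}$ of vectors in $\R^N$. Define shifts by $(T_af)_\alpha=f_{a\alpha}$ for $|\alpha|<m$, and $(T_af)_\alpha=0$ for $|\alpha|=m$. Then $\sum_aT_a\T T_a\preceq I$. On polynomials with values in this space, put
\[
\mathcal X=\sum_aT_a\otimes\partial_a^*,\qquad\mathcal X^*=\sum_aT_a\T\otimes\partial_a .
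\]
By (H3), $\mathcal X^*$ has norm at most $\sqrt k$ on polynomials of degree at most $k$. By duality, $\mathcal X$ has norm at most $\sqrt k$ on polynomials of degree at most $k-1$. We let these operators act column by column on matrix polynomials $F$. The same bounds then hold for the norm $\|F\|_{L^2}=(\E\|F(g)\|_F^2)^{1/2}$.

For products $T_\gamma$ of shifts, $T_\gamma H_0T_{\gamma'}\T=[\tilde S_{\gamma\gamma'\alpha\alpha'}]_{\alpha,\alpha'}$. This is symmetric in all the letters of $\gamma\gamma'$. By (H2), the operator $e^{\beta\mathcal X}H_0e^{\beta\mathcal X^*}$ is therefore multiplication by the symmetric matrix
\begin{equation}\label{factor}
H(\beta,g)=\sum_{k=0}^m\beta^kH_k(g),\qquad H_k(g)=\frac1{k!}\sum_{|\gamma|=k}\mathrm{He}_\gamma(g)\,[\tilde S_{\gamma\alpha\alpha'}]_{\alpha,\alpha'} .
\end{equation}
Apply this operator to the constant polynomial $I$, which $\mathcal X^*$ annihilates. We find that the matrix polynomial $H(\beta,\cdot)$ is $e^{\beta\mathcal X}$ applied to the constant $H_0$. In particular,
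\begin{equation}\label{Hk}
\|H_k\|_{L^2}\le\|H_0\|_F/\sqrt{k!}\le\|H_0\|_F .
\end{equation}

\medskip
\textbf{3). Bound the formal inverse.}
Write $(I+H(\beta,g))^{-1}=\sum_{k\ge0}\beta^kR_k(g)$ as a formal power series in $\beta$. Its coefficients are matrix polynomials, and $R_0=(I+H_0)^{-1}$ has norm at most $2$. As a formal series of operators,
\[
I+H=e^{\beta\mathcal X}(I+H_0+\Delta)e^{\beta\mathcal X^*},\qquad\Delta=e^{-\beta\mathcal X}e^{-\beta\mathcal X^*}-I .
\]
Formal inverses are unique. So multiplication by $\sum_k\beta^kR_k$ equals the operator $e^{-\beta\mathcal X^*}(I+H_0+\Delta)^{-1}e^{-\beta\mathcal X}$. Applying it to the matrix polynomial $H(\beta,\cdot)$ gives
\[
I-\sum_k\beta^kR_k=e^{-\beta\mathcal X^*}\sum_{j\ge0}(-R_0\Delta)^j\,(R_0H_0),
\]
where the operators on the right act on the constant polynomial $R_0H_0$.

Each term in the coefficient of $\beta^k$ has exactly $k$ factors $\mathcal X$ or $\mathcal X^*$. All intermediate degrees are at most $k$, so each such factor has norm at most $\sqrt k$. Thus, for $k\ge1$, $\|R_k\|_{L^2}$ is at most $k^{k/2}\|H_0\|_F$ times the coefficient of $x^k$ in
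\[
\frac{2e^x}{1-2(e^{2x}-1)} .
\]
This series has non-negative coefficients, and its value at $x=1/8$ is less than $6$. Therefore
\begin{equation}\label{Rk}
\|R_k\|_{L^2}\le6(8\sqrt k)^k\|H_0\|_F\qquad(k\ge1).
\end{equation}

\medskip
\textbf{4). Deduce positivity.}
For all real $\beta$ and all $g$ we have the polynomial identity
\[
(I+H(\beta,g))\sum_{k=0}^m\beta^kR_k(g)=I+\sum_{j,k\in[m],\ j+k>m}\beta^{j+k}H_j(g)R_k(g).
\]
For $\beta\in[0,\beta_0]$, the last sum has norm at most $\rho(g)=\sum\beta_0^{j+k}\|H_j(g)\|_F\|R_k(g)\|_F$, summed over the same pairs. By \eqref{Hk}, \eqref{Rk} and the Cauchy--Schwarz inequality,
\[
\E\rho\le24N^3\sum_{l>m}l\,(8\sqrt m\beta_0)^l\le24N^{-6}\sum_{l\ge1}l4^{-l}\le11N^{-6}.
\]
So the event $\mathcal B=\{\rho\ge1\}$ has probability at most $11N^{-6}$. Off this event, $I+H(\beta,g)$ is invertible for every $\beta\in[0,\beta_0]$. It is symmetric, continuous in $\beta$, and positive definite at $\beta=0$. Hence it is positive definite at $\beta_0$.

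The $(\emptyset,\emptyset)$ block of $H(\beta_0,g)$ is
\[
\Lambda(g)=\sum_{k=0}^m\frac{\beta_0^k}{k!}\sum_{|\gamma|=k}\mathrm{He}_\gamma(g)S_\gamma\ \in\ \cL .
\]
With $\varphi=1+\|\Lambda\|_F\mathbf 1_{\mathcal B}$, we conclude that $\Lambda+\varphi I\succeq0$ for every $g$.

\medskip
\textbf{5). Compare with the width.}
By \eqref{normal}, every positive semidefinite $S\in\cL$ satisfies $\ip g{\pi S}\le h(g)\tr S$. Apply this to $\Lambda+\varphi I$. Since $|\ip g{\pi I}|\le h(g)$,
\[
\ip g{\pi\Lambda}\le h(g)\,(\tr\Lambda+2\varphi).
\]
By (H1), the left side has expectation $\beta_0\val(\bS)$. By (H1) and \eqref{moments}, $\E(\tr\Lambda)^2\le3$ and $\E\|\Lambda\|_F^2\le3N^3$. The function $h$ is $1$-Lipschitz and $w\ge\sqrt{2/\pi}$, so Gaussian concentration gives $(\E h^4)^{1/4}\lesssim w$. H\"older's inequality now yields
\[
\beta_0\val(\bS)\lesssim w\big(1+N^{3/2}\,\mathbb P(\mathcal B)^{1/4}\big)\lesssim w.\qedhere
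\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{majorant}]
The moment sequences with $\val\ge1$ form a non-empty closed convex set. The argument for \eqref{moments} works for any $\varepsilon>0$ with $\|\mom\|_F\le\varepsilon^m$. So the sublevel sets of $\|\mom\|_F$ are bounded, and $\bS^*$ exists. Proposition \ref{key} gives $\|\mom(\bS^*)\|_F\ge L^{-m}$, that is, $\|q\|_F\le L^m$.

First-order optimality gives $\ip q{\mom(\bS)}\ge1$ whenever $\val(\bS)\ge1$. If $h(u)=1$, choose $S\in\mathcal S$ with $\ip u{\pi S}=1$. The moment sequence of $(u,S)$ shows that $\ip q{u^{\otimes2m}}\ge1$. Homogeneity and continuity give the claim for all $u$.
\end{proof}

\section{Proof of Theorem \ref{main}}
Enlarge the constant in $L$ so that $L\ge\max\{1,w^2\}$, and put
\[
\zeta=\frac\nu L,\qquad\xi=\frac{\zeta}{600\,r\sqrt{\log(ep)}},\qquad\omega=\frac1{100r}.
\]

\begin{lemma}[Guarantee for Algorithm \ref{alg1}]\label{one}
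Let $\Psi\succeq0$ be nonzero, with range in $U$ and nonzero eigenvalues in $[\nu,\kappa\nu]$. Run Algorithm \ref{alg1} on independent $\sigma$-copies of $\Psi$, where $\sigma\le c\,\xi/(\kappa r^2m)$ for a small universal $c$. With probability at least $1-3\omega$, the output is within distance $(8r)^{-1/2}$ of a unit vector in the range of $\Psi$.
\end{lemma}

\begin{proof}
The first three steps concern a single trial.

\medskip
\textbf{1). Some contraction correlates with $\Psi$.}
Let $c_l=\|q[\Psi,\dots,\Psi]\|_F$, with $l$ arguments. Then $c_0\le L^m$. A vector $y\sim\mathcal N(0,\Psi)$ lies in $U$, so $h(y)=\|y\|$. By the Gaussian moment formula, the symmetry of $q$ and Theorem \ref{majorant},
\[
q[\Psi,\dots,\Psi]=\frac{\E\ip q{y^{\otimes2m}}}{(2m-1)!!}\ge\frac{\E\|y\|^{2m}}{(2m-1)!!}\ge\|\Psi\|^m\ge\nu^m .
\]
Thus $c_m/\zeta^m\ge c_0$, and the maximum of $c_l/\zeta^l$ over $0\le l\le m$ is attained at some $\ell\ge1$. Fix this $\ell$. Then $c_\ell>0$, and $c_{\ell-i}\le c_\ell/\zeta^i$ for $0\le i\le\ell$.

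Let $W=q[Y_1,\dots,Y_{\ell-1}]$, and write $Y_j=\Psi+E_j$. By (a), applied to each entry, contracting a tensor with an independent $E_j$ multiplies its $L^2$ norm by at most $\sigma$. Expand $W$ multilinearly, and use the symmetry of $q$ and Minkowski's inequality. Since $\sigma\le\zeta/(25m)$,
\[
\|W\|_{L^2}\le\sum_{i\ge0}\binom{\ell-1}i\sigma^ic_{\ell-1-i}\le\frac{c_\ell}\zeta\Big(1+\frac\sigma\zeta\Big)^m\le\frac{2c_\ell}\zeta .
\]
Likewise, with $\ell$ arguments in the second tensor,
\[
\big\|W[\Psi]-q[\Psi,\dots,\Psi]\big\|_{L^2}\le\sum_{i\ge1}\binom{\ell-1}i\sigma^ic_{\ell-i}\le c_\ell\Big[\Big(1+\frac\sigma\zeta\Big)^m-1\Big]\le\frac{c_\ell}{20}.
\]
So $\|W[\Psi]\|_F\ge c_\ell/2$ with probability at least $0.99$.

The matrix $B$ built from $W$ is symmetric. Given $W$, the variable $\ip B\Psi$ is $\mathcal N(0,\|W[\Psi]\|_F^2)$. Hence $|\ip B\Psi|\ge c_\ell/20$ with probability at least $0.91$. Also $\E\|B\|_F^2=\E\|W\|_F^2$, so $\|B\|_F\le20c_\ell/\zeta$ with probability at least $0.99$. With probability at least $0.9$, therefore,
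\begin{equation}\label{corr}
B\ne0\qquad\text{and}\qquad|\ip B\Psi|\ge\zeta\|B\|_F/400 .
\end{equation}

\medskip
\textbf{2). Some subspace supports PCA.}
Condition on a $B$ satisfying \eqref{corr}. Let $b_1\ge\dots\ge b_p$ be its absolute eigenvalues, and put $b_{p+1}=0$. Since $\Psi\succeq0$,
\[
|\ip B\Psi|\le\sum_{d=1}^p(b_d-b_{d+1})\ip{P_d}\Psi .
\]
On the other hand,
\[
\sum_{d=1}^p(b_d-b_{d+1})\sqrt d\le\sum_{d=1}^p\frac{b_d}{\sqrt d}\le\|B\|_F\sqrt{\log(ep)} .
\]
So some $d$ has $\ip{P_d}\Psi\ge\zeta\sqrt d/(400\sqrt{\log(ep)})$. Rounding $d$ up to a value tried by the algorithm loses at most a factor $\sqrt2$. As $\Psi$ has rank at most $r$, this value satisfies $\|P_d\Psi P_d\|\ge\xi\sqrt d$.

In particular $d\le(\kappa\nu/\xi)^2\le(\nu/\sigma)^2$, so (c) applies. With probability at least $0.95$, $\|P_d(Y'-\Psi)P_d\|\le20\sigma\sqrt d$. The corresponding unit vector $v$ then satisfies
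\[
v\T\Psi v\ge(\xi-40\sigma)\sqrt d\ge\xi/2,\qquad\|\Psi v\|^2\ge\nu\,v\T\Psi v\ge\nu\xi/2 .
\]

\medskip
\textbf{3). One projected step amplifies $v$.}
By (b), $h((Y''-\Psi)v)\le20\sigma w$ with probability at least $0.95$. We have $w^2\le L\le\nu/\xi$. By Lemma \ref{step}, $z=M(Y''v)$ then satisfies
\[
\Big\|z-\frac{\Psi v}{\|\Psi v\|}\Big\|^2\le\frac{80\sigma w}{\sqrt{\nu\xi/2}}\le\frac{120\sigma}\xi\le\frac1{16}.
\]
Hence $z\T\Psi z\ge(3/4)^2\nu\ge\nu/2$. Each trial produces such a $z$ with probability at least $0.8$. All $t$ trials fail with probability at most $5^{-t}\le\omega$.

\medskip
\textbf{4). Select and refine.}
The list has $|\mathcal Z|\lesssim rm\log(ep)$ elements, all in $\B$. By (a), Markov's inequality and a union bound, with probability at least $1-\omega$,
\[
\max_{z\in\mathcal Z}|z\T(Y-\Psi)z|\le\sigma\sqrt{|\mathcal Z|/\omega}\le\nu/8 .
\]
Then $\|\Psi\bar z\|\ge\bar z\T\Psi\bar z\ge\nu/4$. By (b), $h((\tilde Y-\Psi)\bar z)\le\sigma w/\omega$ with probability at least $1-\omega$. Since $w\le L\le\nu/\xi$, Lemma \ref{step} bounds the squared distance from the output to $\Psi\bar z/\|\Psi\bar z\|$ by
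\[
\frac{16\sigma w}{\omega\nu}\le\frac{1600\,r\sigma}\xi\le\frac1{8r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We show by induction that every column of $V$ satisfies $\|(I-P)v_i\|^2\le1/(2r)$. The columns are orthonormal, so this property implies
\begin{equation}\label{gram}
V\T\Theta V\succeq\nu V\T PV\succeq\nu\big(1-\|(I-P)V\|_F^2\big)I\succeq(\nu/2)I .
\end{equation}

Condition on the previous rounds. By (a), with probability at least $1-\omega$ we have $\|\hat G-V\T\Theta V\|_F\le\tau$, where $\tau=r\sigma_0/\sqrt\omega$. Condition on such a $\hat G$.

There are $O(r^2m)$ batches, and $L\lesssim rmN^{21/m}\delta$. With a large enough constant in \eqref{samples}, it follows that
\[
Cr\kappa^2(\sigma_0+\tau)\le c\,\xi/(\kappa r^2m).
\]
In particular $\sigma_0,\tau\le\nu/4$. Lemma \ref{deflate} now shows that the copies given to Algorithm \ref{alg1} satisfy the hypotheses of Lemma \ref{one}. With probability at least $1-3\omega$, the output $z$ is within $(8r)^{-1/2}$ of a unit vector $z_*\in U$ with $V\T z_*=0$. Applying $I-VV\T$ does not increase this distance, and normalizing at most doubles it. This completes the induction step. All $r$ rounds succeed with probability at least $1-4r\omega=0.96$.

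Condition on a successful $V$. Let $Z$ have columns $\Theta v_i/\|\Theta v_i\|$, and let $\hat Z$ have columns $M(A'v_i)$. By \eqref{gram}, $\nu/2\le\|\Theta v_i\|\le\kappa\nu$, the range of $Z$ is $U$, and the smallest singular value of $Z$ is at least $1/(2\kappa)$. Lemmas \ref{step} and \ref{batch} give $\E\|\hat Z-Z\|_F^2\lesssim rw/(\nu\sqrt n)$. Since $(I-\hat P)\hat Z=0$,
\[
\|\hat P-P\|_F^2=2\|(I-\hat P)P\|_F^2\le8\kappa^2\|(I-\hat P)Z\|_F^2\le8\kappa^2\|\hat Z-Z\|_F^2 .
\]
Markov's inequality at level $0.05$ and $w\le2\sqrt{r\delta}$ give the error bound.

The algorithm solves one program for $q$ and polynomially many programs for $M$. The rest is linear algebra on the data and on tensors with at most $p^{2m}$ entries. This gives the running time.
\end{proof}

\section{Proof of Theorem \ref{pc} and Theorem \ref{oracle}}

\subsection{Proof of Theorem \ref{pc}}
The planted clique conjecture asserts that no randomized polynomial time algorithm detects a clique of size $o(\sqrt k)$ planted in $G(k,1/2)$. We use the following consequence, due to \citet[Theorem 1.1 and Corollary 5.1]{bb}. Let $u$ be an unknown unit vector with $s$ nonzero entries, each equal to $s^{-1/2}$. Suppose that $s$ is polynomially smaller than both $p^{1/2}$ and $(n')^{1/6}$, and that $\theta$ is polynomially smaller than $s/\sqrt{n'}$. Then no randomized polynomial time test distinguishes $n'$ samples of $\mathcal N(0,I_p)$ from $n'$ samples of $\mathcal N(0,I_p+\theta uu\T)$ with vanishing error. These conditions hold for $n'=2n\lceil\log s\rceil$.

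Suppose that the estimator exists. To each of $n$ samples, prepend an independent $\mathcal N(0,1+\theta)$ coordinate. Under the alternative, \eqref{cancel} shows that the new samples follow our model, with $x_\pm=(1,\pm u)/\sqrt2\in K_s$ and $\nu_1=\nu_2=\theta$. Let $B$ be the lower right $p\times p$ block of $\hat P$. We always have $\|B\|_F\le\sqrt2$, and $u\T Bu\ge1/2$ when the estimator succeeds.

Form a batch matrix $A'$ from $n$ fresh samples, and reject the null if $\ip B{A'}\ge\theta/4$. Under either hypothesis, Bernstein's inequality shows that this statistic is within $\theta/12$ of its conditional mean, except with probability $2e^{-cn\theta^2}$. Repeat the procedure $\lceil\log s\rceil$ times, and reject if any repetition does. Both error probabilities tend to zero, which is a contradiction.

For distinct spikes, start from sparse PCA in dimension $p+1$, and try each coordinate in turn as the first one. If this coordinate is in the support, the spike is $(\tau,\sqrt{1-\tau^2}\,u)$, where $\tau=s^{-1/2}$ and $u$ is a sparse unit vector. Add independent $\mathcal N(0,\theta(1-2\tau^2))$ noise to the first coordinate. In the basis $e_0,(0,u)$, the signal becomes
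\[
\theta\begin{pmatrix}1-\tau^2&\tau\sqrt{1-\tau^2}\\ \tau\sqrt{1-\tau^2}&1-\tau^2\end{pmatrix}.
\]
It has eigenvectors $x_\pm$ and the stated eigenvalues. On success, the statistic on the last $p$ coordinates has mean at least $\theta(1-\tau^2)/2\ge\theta/3$. A union bound over the $p+1$ choices finishes the proof.\qed

\subsection{Proof of Theorem \ref{oracle}}
\textbf{1). The cones.}
Put $\epsilon=\sqrt{\delta_0/(4p)}$ and $K_0=\{(y,z):\|z\|\le\epsilon y\}$. For a unit vector $u\in\R^p$, let $K_u$ be the convex cone generated by $K_0$ and $(1,\pm u)$. The set $K_u\cap\B$ has a description of size $O(p)$. Its support function at $(g_0,g)$ is at most $|g_0|+\epsilon\|g\|+|\ip gu|$. Its width is therefore at most $2+\epsilon\sqrt p\le\sqrt{\delta_0}$.

Suppose that a query $(y,z)$ has $|\ip zu|\le\epsilon\|z\|$. By rotational symmetry, its residual after projection onto $K_0$ has the form $(y',az)$ for a scalar $a$. The residual lies in the polar of $K_0$, so $y'+\epsilon\|az\|\le0$. Hence $y'\pm\ip{az}u\le0$, and the residual lies in the polar of $K_u$. Moreau's decomposition gives
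\begin{equation}\label{same}
\Pi_{K_u}(y,z)=\Pi_{K_0}(y,z).
\end{equation}

\medskip
\textbf{2). The posterior.}
Draw $u$ uniformly from the sphere, and take $x_{1,2}=(1,\pm u)/\sqrt2$. Write the data matrix as $(f,Z)$, with $f\in\R^n$ and $Z\in\R^{n\times p}$. The rows of $Z$ have covariance $I+\frac12(\nu_1+\nu_2)uu\T$. For $n\le cp$ and large $p$, the usual Gaussian norm bound and Markov's inequality give
\[
\|Z\|^2\le1.2p\qquad\text{and}\qquad\|f\|^2\le40n
\]
with probability at least $0.9$. Fix such data.

Put $a_i=\nu_i/(1+\nu_i)\le1/2$. The posterior density of $u$ is proportional to
\[
\exp\Big(\frac{a_1+a_2}4\|Zu\|^2+\ip bu\Big),\qquad b=\frac{a_1-a_2}2Z\T f .
\]
Here $\|b\|\le(\nu_1-\nu_2)\sqrt{12np}$. The spherical Hessian of the exponent is at most $\|Z\|^2/2+\|b\|\le0.7p$, while the Ricci curvature of the sphere is $p-2$. The difference is at least $p/4$ for large $p$. By the Bakry--\'Emery criterion \citep{bgl}, every $1$-Lipschitz function of $u$ has posterior variance at most $4/p$. It deviates from its mean by more than $x$ with probability at most $2e^{-px^2/8}$.

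The same bounds hold with $b$ replaced by $\lambda b$, for $0\le\lambda\le1$. At $\lambda=0$ the mean of $u$ vanishes by symmetry, and its derivative in $\lambda$ is $\operatorname{Cov}(u)\,b$. The posterior mean thus has norm at most $4\|b\|/p\le\epsilon/2$, by the assumption on $n$. For every fixed $z$,
\begin{equation}\label{cap}
\mathbb P\big(|\ip zu|>\epsilon\|z\|\ \big|\ f,Z\big)\le2e^{-\delta_0/128}.
\end{equation}

\medskip
\textbf{3). The simulation.}
Run the estimator with $\Pi_{K_0}$ in place of $\Pi_{K_u}$. Count an orthonormal basis of its output as two more queries. Given the data and the internal randomness, all these queries are fixed. By \eqref{cap} and a union bound, they all satisfy $|\ip zu|\le\epsilon\|z\|$ with conditional probability at least $0.9$.

On that event, \eqref{same} shows that the true run coincides with the simulated one. Moreover $\|\hat P(0,u)\|^2\le2\epsilon^2\le1/2$. Since $(0,u)\in U$,
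\[
\|\hat P-P\|_F^2\ge2\|(I-\hat P)(0,u)\|^2\ge1 .
\]
This has probability at least $0.8$ on average over $u$, and hence for some $u$.\qed

\end{document}
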